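# When continuity implies Lipschitz continuity for linear programs with partially perturbed coefficients

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational analysis; Lipschitz lower semicontinuity; Aubin property; Optimal value; Linear programming; Existential theory of the reals

**Abstract.** We consider finite linear systems in which the matrix entries of a prescribed pattern are perturbed independently. No constraint qualification is assumed. If the sets of perturbed positions in the rows are nested, then the optimal value of every linear program is locally Lipschitz on any open set where it is finite and continuous. Likewise, every linear image of the feasible set mapping that is nonempty-valued, closed and lower semicontinuous on an open set has the Aubin property there. For every other pattern both statements have counterexamples, even under Lipschitz lower semicontinuity-star at all points. With $k$ perturbed entries and fixed right-hand side and cost, the worst Hölder exponent of a continuous optimal value is $2^{-\Theta(k)}$. For arbitrary patterns, deciding whether the optimal value is Lipschitz, or continuous, around given rational data is $\forall\mathbb R$-complete.

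## 1. Introduction

We study the systems

$$\{a_t'x\le b_t,\ t\in T_\le;\quad a_t'x=b_t,\ t\in T_=\},\tag{1}$$

where $x\in\mathbb R^n$ and $T=T_\le\cup T_=$ is finite, together with optimization problems over them. The entries $a_{tj}$ with $(t,j)$ in a given *pattern* $\Pi$ vary independently. The other entries of the matrix are exact, as the structural zeros and ones of a model usually are.

For such systems, weak forms of stability often imply strong ones. Klatte and Kummer [12] showed that, for smooth inequalities with perturbed right-hand side, Lipschitz lower semicontinuity implies the Aubin property. Cánovas, Gisbert, Henrion and Parra [5] observed that this fails when only the left-hand side is perturbed. They introduced Lipschitz lower semicontinuity-star (Lipschitz-lsc\*) and proved that, for finite linear inequality systems, it is equivalent to the Aubin property under full, right-hand side and left-hand side perturbations.

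These results concern the entire feasible set. Often only a projection of it matters, because the other variables are auxiliary, or only an optimal value. Such an output can be stable while the feasible set is not, so no constraint qualification need hold. We ask for which patterns continuity of the output still forces Lipschitz continuity.

Some cases are classical. When all data vary, solvability near a given program is equivalent to primal and dual regularity [16], and Lipschitz estimates follow [15]. When the matrix is fixed, the Lipschitz modulus of the optimal value is studied in [9]. Along a single matrix parameter the value is piecewise rational (see [8]), so continuity implies local Lipschitz continuity. Sufficient conditions for continuity are given in [13,20]. For independently varying entries, continuity is the basic hypothesis in inverse interval programming [14], and worst-case rates of change at one point are analyzed in [10]. The complexity of optimizing the value over a scalar matrix parameter is treated in [3]. General background can be found in [6].

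Our main result, Theorem 3, answers the question: the implication holds for all systems with pattern $\Pi$ exactly when the rows of $\Pi$ are nested. Continuity is required on an open set here, and this cannot be weakened to one point. The nested patterns include the three settings of [5] and all staircase patterns. The positive part, Theorem 2, also covers arbitrary finite convex objectives when the feasible sets are uniformly bounded.

Sections 4 and 5 measure the failure for other patterns, with right-hand side and cost fixed. An optimal value depending on $k$ entries can be calm at every point and yet have an exponentially small Hölder exponent, and this order is sharp (Theorem 4). Deciding local Lipschitz continuity is complete for the universal theory of the reals (Theorem 5). Similar effects are familiar for polynomial systems [4,19], where a variable can be used many times. The difficulty here is that each parameter occurs in just one entry. All three constructions work in the regime that [5] found exceptional: only the left-hand side varies, the origin stays feasible, and the nominal system has no Slater point.

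## 2. Notation, preliminary results and a first example

### 2.1. Continuity properties of multifunctions

Vectors and matrices carry the norm given by the largest absolute value of an entry. The prime denotes transposition, and $\mathbf 1$ is a vector of ones.

A multifunction $\mathcal G$ between finite-dimensional spaces has the *Aubin property* at $(\bar\sigma,\bar z)\in\operatorname{gph}\mathcal G$ if, for some $\kappa$,

$$d(z,\mathcal G(\sigma^2))\le\kappa\|\sigma^1-\sigma^2\|\tag{2}$$

for all $\sigma^1,\sigma^2$ near $\bar\sigma$ and all $z\in\mathcal G(\sigma^1)$ near $\bar z$. It is *Lipschitz-lsc\** at that point if (2) holds with $\sigma^1=\bar\sigma$ [5, Definition 2].

Let $O$ be open. We call $\mathcal G$ *lower semicontinuous on $O$* if $d(\bar z,\mathcal G(\sigma))\to0$ whenever $\sigma\to\bar\sigma\in O$ and $\bar z\in\mathcal G(\bar\sigma)$. We call it *closed on $O$* if its graph over $O$ is relatively closed. A function $v$ is *calm* at $\bar\sigma$ if $|v(\sigma)-v(\bar\sigma)|\le\kappa\|\sigma-\bar\sigma\|$ for some $\kappa$ and all $\sigma$ near $\bar\sigma$.

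### 2.2. Patterns and perturbation settings

A *pattern* is a finite set $\Pi$ of matrix positions. A system with pattern $\Pi$ may have any number of further, unperturbed, rows and columns. Let $\mathbb R^\Pi$ be the space of matrices vanishing outside $\Pi$. The parameter $\sigma=(A,b,c)$ ranges over

$$\Theta=(\bar A+\mathbb R^\Pi)\times B\times C,$$

where $B\subset\mathbb R^T$ and $C\subset\mathbb R^n$ are affine subspaces, possibly singletons.

We write $\mathcal F(\sigma)$ for the solution set of (1). An *image mapping* is a multifunction $\mathcal G(\sigma)=L\mathcal F(\sigma)$ with $L$ a fixed linear map. Given a fixed convex function $f:\mathbb R^n\to\mathbb R$, put

$$v(\sigma)=\inf\{f(x)+c'x\mid x\in\mathcal F(\sigma)\}.$$

The case $f=0$ is a *linear program*.

**Definition 1.** Let $J_t=\{j\mid(t,j)\in\Pi\}$. The pattern is *nested* if the sets $J_t$ are totally ordered by inclusion. We denote by $\iota(\Pi)$ the largest number of positions $(t_1,j_1),(t_2,j_2),\dots$ such that $(t_l,j_{l'})\in\Pi$ if and only if $l=l'$.

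Thus $\iota(\Pi)$ is the size of the largest diagonal subpattern obtained by selecting rows and columns. The pattern is nested exactly when $\iota(\Pi)\le1$. In particular, the transpose of a nested pattern is nested.

### 2.3. Gate programs and preparatory results

A *gate* is an inequality $u(x)\le y\,z(x)$, where $u,z$ are fixed linear forms and the real parameter $y$ occurs nowhere else. After introducing a new variable equal to $z(x)$, by two fixed inequalities, $-y$ is a single matrix entry. So $k$ gates produce a diagonal pattern with $k$ entries.

A *gate program* maximizes one coordinate $h$ of $x$, subject to $k$ gates, over a fixed polytope $P$ with $0\in P\subset\{h\ge0\}$. We denote its value by $w(y)$, $y\in\mathbb R^k$. The origin is always feasible, so the projection of the feasible set onto the coordinate $h$ is

$$\mathcal G(y)=[0,w(y)].$$

**Lemma 1.** *For every gate program the following hold.*

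(i) *$w$ is upper semicontinuous, and $\mathcal G$ is closed.*

(ii) *If $w(y)=0$, or if some point of $P$ satisfies all gates strictly at $y$, then $w$ is calm at $y$ and $\mathcal G$ is Lipschitz-lsc\* at $(y,h)$ for every $h\in\mathcal G(y)$.*

(iii) *If $w(0)=0$, then $\mathcal G$ has the Aubin property at $(0,0)$ if and only if $w$ is Lipschitz around $0$.*

**Proof.** An optimal point at $\tilde y$ violates the system at $y$ by $O(\|\tilde y-y\|)$. Hoffman's bound [11] gives $w(\tilde y)\le w(y)+\kappa_y\|\tilde y-y\|$, which proves (i).

Since $d(h,\mathcal G(\tilde y))=\max\{h-w(\tilde y),0\}$ for $h\ge0$, statement (ii) only requires the corresponding lower estimate. This is trivial if $w(y)=0$. Otherwise let $x$ be optimal, let $\hat x\in P$ have slack at least $\gamma>0$ in all gates, and let $\rho$ bound all the forms $|z|$ on $P$. For $\theta=\rho\|\tilde y-y\|/\gamma\le1$, the point $(1-\theta)x+\theta\hat x$ is feasible at $\tilde y$. Hence $w(\tilde y)\ge(1-\theta)w(y)$.

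Statement (iii) follows from the same distance formula, because $w(y)\to0$ as $y\to0$. □

**Example 1.** Maximize $h$ subject to

$$y_1(s+h)\le u\le y_2s,\qquad 0\le h\le u\le1,\qquad h\le s\le1.$$

If a feasible point has $h>0$, then $y_2>0$ and $y_1\le y_2s/(s+h)<y_2$. Both gates can then be satisfied strictly: take $h=0$, a small $s>0$, and $\max\{y_1,0\}s<u<y_2s$. By Lemma 1, $w$ is calm everywhere and $\mathcal G$ is Lipschitz-lsc\* at every point of its graph. However, $w(0)=0$ and, for $0<t<1$,

$$w(t,t)=0,\qquad w\Big(\frac t{1+t},t\Big)\ge t,$$

as $s=1$, $u=h=t$ shows. These two parameters are less than $t^2$ apart. So $w$ is not Hölder around $0$ with any exponent above $1/2$, and $\mathcal G$ lacks the Aubin property at $(0,0)$.

**Lemma 2.** *Consider a gate program with $k\le\iota(\Pi)$ gates. There is a linear program with pattern $\Pi$, inequality constraints only, uniformly bounded feasible sets and fixed $b,c$, which near $\bar A$ is equivalent to the gate program. The parameters $y$ are, up to sign, $k$ of its entries, and the other entries have no effect.*

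**Proof.** Choose $(t_l,j_l)$, $l\le k$, as in Definition 1. Put the $l$th gate in row $t_l$ and its auxiliary variable in column $j_l$. Put all other variables and constraints of the gate program in columns and rows that do not meet $\Pi$. Fix the variables of all remaining columns at zero by unperturbed inequalities. Give all remaining rows the nominal form $0'x\le1$. These rows stay inactive under small perturbations. □

We shall use quantifier elimination in the following form.

**Theorem 1** ([2, Theorem 14.16]). *Let a subset of $\mathbb R$ or $\mathbb R^2$ be defined by a formula with one block of $N\ge1$ quantifiers and any number of real polynomials of degree at most two. Then it has a quantifier-free description by polynomials of degree $2^{O(N)}$. If the given coefficients are integers of bit size at most $\beta$, the new ones can be taken to be integers of bit size $\beta2^{O(N)}$.*

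In the integer case, Cauchy's root bound shows that every nonzero boundary point $\mu$ of such a subset of $\mathbb R$ satisfies

$$\big|\log_2|\mu|\big|\le\beta2^{O(N)}.\tag{3}$$

## 3. Lipschitz continuity under nested perturbations

The two lemmas of this section are proved under the following hypothesis.

**(H)** The function $v$ is finite and continuous on an open set $O\subset\Theta$, and either (a) $f=0$, or (b) one closed ball $D$ contains $\mathcal F(\sigma)$ for all $\sigma\in O$.

Let $\Lambda=\{\lambda\in\mathbb R^T\mid\lambda_t\ge0,\ t\in T_\le\}$. The constraints are linear, so every $\sigma\in O$ has a *KKT pair* $(x,\lambda)\in\mathcal F(\sigma)\times\Lambda$, meaning that

$$-A'\lambda\in c+\partial f(x),\qquad\lambda_t(a_t'x-b_t)=0\quad(t\in T).$$

The Lagrangian with multiplier $\lambda$ has minimum $v(\sigma)$. Evaluating it at an optimal point $\tilde x$ for $\tilde\sigma=(\tilde A,\tilde b,c)$ gives

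$$v(\tilde\sigma)-v(\sigma)\ge\lambda'\big((\tilde A-A)\tilde x-(\tilde b-b)\big).\tag{4}$$

The first lemma describes what continuity requires at a degenerate system. Its separation argument is of the kind used for row-wise interval uncertainty in [17].

**Lemma 3.** *Assume (H). Let $\sigma\in O$ and $\nu\in\Lambda$ satisfy $A'\nu=0$, $b'\nu=0$ and $\nu_r\ne0$. Then, for each $\alpha>v(\sigma)$, there is $x\in\mathcal F(\sigma)$ with $f(x)+c'x\le\alpha$ and $x_j=0$ for all $j\in J_r$.*

**Proof.** Let $K$ be the set of points that satisfy $f(x)+c'x\le\alpha$ and all constraints except possibly the $r$th. In case (b), intersect $K$ with $D$. On $K$ we have

$$g(x):=\nu_r(a_r'x-b_r)=-\sum_{t\ne r}\nu_t(a_t'x-b_t)\ge0.$$

The convex set $\{(x_{J_r},g(x))\mid x\in K\}$ is polyhedral in case (a) and compact in case (b). If it contains the origin, we are done.

Otherwise, there are $p\in\mathbb R^n$ supported on $J_r$ and $\beta\in\mathbb R$ with $p'x+\beta g(x)>0$ on $K$. Since $g\ge0$, this remains true for all larger $\beta$. For $\beta>0$ large, replace $a_r$ by $\tilde a_r=a_r+p/(\beta\nu_r)$. Then

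$$\nu_r(\tilde a_r'x-b_r)=g(x)+p'x/\beta>0\qquad(x\in K),$$

so no point of $K$ satisfies the new $r$th constraint. The new optimal value is therefore at least $\alpha$. Letting $\beta\to\infty$ contradicts continuity at $\sigma$. □

The next lemma is the only place where nestedness is used. It turns a large multiplier into an exact degeneracy by changing a single row.

**Lemma 4.** *Assume (H), and let $\Pi$ be nested. Let $\sigma^m\to\bar\sigma\in O$ have KKT pairs $(x^m,\lambda^m)$ with $|\lambda_i^m|\to\infty$ for some $i\in T$. Then, for infinitely many $m$, one has $v(\sigma)\le v(\sigma^m)$ for every $\sigma\in\Theta$ that differs from $\sigma^m$ only in $a_i$.*

**Proof.** We first check that

$$(A^m)'\lambda^m\text{ is bounded, and }b'\lambda^m\text{ is bounded for each }b\in B.\tag{5}$$

The first claim follows from the KKT conditions, since $\partial f$ is bounded on $D$ in case (b). The number $(b^m)'\lambda^m=(x^m)'(A^m)'\lambda^m$ equals $-v(\sigma^m)$ in case (a) and is bounded in case (b). For $e\in B-B$, apply (4) with $\tilde A=A^m$ and $\tilde b=b^m\pm\varepsilon e$, where $\varepsilon>0$ is small and fixed. Since $v$ is bounded near $\bar\sigma$, the sequence $e'\lambda^m$ is bounded. Expanding $b-b^m$ in a basis of $B-B$ gives (5).

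Pass to a subsequence along which $|\lambda_t^m|\to\infty$ for $t$ in a set $I\ni i$, while the other coordinates stay bounded. As $\Pi$ is nested, some $r\in I$ satisfies $J_t\subset J_r$ for all $t\in I$. Consider the fixed subspace

$$V=\Big\{\nu\in\mathbb R^T\ \Big|\ \nu_t=0\ (t\notin I),\quad\sum_{t\in I}\nu_t\bar a_{tj}=0\ (j\notin J_r),\quad b'\nu=0\ (b\in B)\Big\}.$$

For $t\in I$ and $j\notin J_r$ we have $a^m_{tj}=\bar a_{tj}$. By (5), each linear form defining $V$ is therefore bounded along $\lambda^m$. So there are $\nu^m\in V$ with $\lambda^m-\nu^m$ bounded. For large $m$, the coordinates of $\nu^m$ in $I$ have the same signs as those of $\lambda^m$. Thus $\nu^m\in\Lambda$, and $|\nu_r^m|\to\infty$.

The vectors $p^m=(A^m)'\nu^m$ are bounded by (5), and they are supported on $J_r$. Define $\hat\sigma^m\in\Theta$ from $\sigma^m$ by replacing $a_r^m$ with

$$\hat a_r^m=a_r^m-p^m/\nu_r^m.$$

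Then $\hat\sigma^m\to\bar\sigma$, so $\hat\sigma^m\in O$ for large $m$. Moreover,

$$(\hat A^m)'\nu^m=0,\qquad(b^m)'\nu^m=0.\tag{6}$$

Every row $t\in I\setminus\{r\}$ is active at $x^m$, because $\lambda_t^m\ne0$. By (6), the new $r$th row is active at $x^m$ as well. Hence $x^m\in\mathcal F(\hat\sigma^m)$ and $v(\hat\sigma^m)\le v(\sigma^m)$.

Let $\alpha>v(\sigma^m)$. Lemma 3 gives $x\in\mathcal F(\hat\sigma^m)$ that has objective value at most $\alpha$ and vanishes on $J_r\supset J_i$. Admissible changes of $a_r$ and $a_i$ do not affect the feasibility of this point. Therefore $v(\sigma)\le\alpha$ for every $\sigma$ as in the statement. Finally, let $\alpha\downarrow v(\sigma^m)$. □

**Theorem 2.** *Let $\Pi$ be nested, and let $v$ be finite and continuous on an open set $O\subset\Theta$. Suppose that $f=0$, or that the feasible sets are uniformly bounded on $O$. Then $v$ is locally Lipschitz on $O$.*

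**Proof.** Suppose that $v$ is not Lipschitz around $\bar\sigma\in O$. It is convex in $b$, concave in $c$ and locally bounded. Hence it is Lipschitz in $b$ and in $c$, uniformly near $\bar\sigma$. Changing the entries of $A$ one at a time, we find a position $(i,j)\in\Pi$ and segments $S_m$ with the following properties. They shrink to $\bar\sigma$, only $a_{ij}$ varies along them, and the difference quotient of $v$ between the endpoints of $S_m$ exceeds $m$ in absolute value.

*Case (a).* Choose a semialgebraic selection $(x(\cdot),\lambda(\cdot))$ of KKT pairs on $S_m$. It is continuous outside a finite set [7]. Applying (4) in both directions shows that, outside this set, $v$ has derivative $\lambda_ix_j$ along $S_m$. By the mean value theorem, some relative interior point $\sigma^m$ of $S_m$ has derivative satisfying $|\lambda_i^mx_j^m|>m$. This point neither maximizes nor minimizes $v$ on $S_m$.

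If $\lambda_i^m$ is unbounded, Lemma 4 gives a contradiction. Otherwise $x_j^m$ is unbounded. Consider then the dual program

$$-v(\sigma)=\min\{b'\lambda\mid A'\lambda=-c,\ \lambda\in\Lambda\}.$$

It satisfies (H), its pattern is the transpose of $\Pi$, and its equations have the multipliers $-x^m$. Lemma 4 now makes $\sigma^m$ a minimizer of $v$ on $S_m$ for infinitely many $m$. This is again a contradiction.

*Case (b).* Let $\rho>0$ bound $|x_j|$ on $D$, and let $U_m\subset S_m$ consist of the points that do not maximize $v$ on $S_m$. Suppose that each point of $U_m$ has a multiplier with $\rho|\lambda_i|\le m$. By (4), $v$ is $m$-Lipschitz on $U_m$, and hence on its closure. Since $v$ is constant on $S_m\setminus U_m$, it is then $m$-Lipschitz on $S_m$, which is false. So some $\sigma^m\in U_m$ has a multiplier with $|\lambda_i^m|>m/\rho$. This contradicts Lemma 4. □

**Corollary 1.** *Let $\Pi$ be nested. If an image mapping $\mathcal G=L\mathcal F$ is nonempty-valued, closed and lower semicontinuous on an open set $O$, then it has the Aubin property at every point of its graph over $O$.*

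**Proof.** The assumptions make $(\sigma,z)\mapsto d(z,\mathcal G(\sigma))$ finite and continuous for $\sigma\in O$. This function is the value of the linear program

$$\min\{s\mid x\in\mathcal F(\sigma),\ -s\mathbf 1\le Lx-z\le s\mathbf 1\}.$$

Its pattern is $\Pi$, and its right-hand side ranges over an affine subspace. By Theorem 2 the function is locally Lipschitz, which implies (2). □

We can now characterize the patterns.

**Theorem 3.** *For a pattern $\Pi$ the following are equivalent.*

(i) *$\Pi$ is nested.*

(ii) *The optimal value of every linear program with pattern $\Pi$ is locally Lipschitz on each open set where it is finite and continuous.*

(iii) *Whenever an image mapping of a system with pattern $\Pi$ is nonempty-valued and closed on an open set, and is Lipschitz-lsc\* at all points of its graph over that set, it has the Aubin property at those points.*

*If (i) fails, then (ii) and (iii) already fail for uniformly bounded inequality systems with fixed $b$ and $c$.*

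**Proof.** Theorem 2 and Corollary 1 show that (i) implies (ii) and (iii). If (i) fails, then $\iota(\Pi)\ge2$, and Lemma 2 realizes Example 1 with pattern $\Pi$. □

**Remark 1.** Hypotheses at a single parameter would not suffice. Maximizing $h$ subject to $0\le h\le s\le1$, $h\le y_1s$ and $0\le y_2s$ involves only one perturbed column. The projection onto $h$ is Lipschitz-lsc\* at $(0,0)$, but the value jumps at every $(y_1,0)$ with $y_1>0$.

Finiteness of $T$ is also needed. The program

$$\max\{x\mid 0\le x\le1,\ u\le yx,\ 3t^2x-2t^3\le u\ \ (0\le t\le1)\}$$

has one perturbed entry, and its value near $0$ is $\sqrt{\max\{y,0\}}$.

## 4. Hölder exponents under non-nested perturbations

From now on $f=0$, and $b,c$ are fixed. We first construct a gate program in which the width of a step is squared repeatedly while its height is preserved.

Fix $\ell\ge1$. The variables are $h$ and the blocks $(p_j,q_j,U_j,V_j,X_j,Y_j)$, $j=1,\dots,\ell$, all restricted to $[-1,1]$. The $4\ell$ gates are

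$$U_j\le\alpha_jp_j,\qquad V_j\le\beta_j(p_j+q_j+U_j),\qquad X_j\le\gamma_j(p_j+q_j),\qquad Y_j\le\delta_jq_j.\tag{7}$$

Put

$$R_j=\sum_{i\le j}(V_i+X_i)+\sum_{i<j}Y_i,\qquad U_{\ell+1}=V_{\ell+1}=0.$$

The remaining constraints are, for $j=1,\dots,\ell$,

$$0\le h\le\min\{p_j,q_j,U_1,V_1\},\tag{8}$$

$$R_j+U_{j+1}\ge0,\qquad R_j+V_{j+1}\ge0.\tag{$C_j$}$$

**Lemma 5.** *If this program has a feasible point with $h>0$ at some parameter, then it has a feasible point satisfying all gates strictly at that parameter.*

**Proof.** Apart from the bounds $[-1,1]$, the system is homogeneous. We may therefore ignore these bounds and rescale at the end.

Let $x$ be feasible with $h>0$, and let $J$ be the first index with $R_J\ge0$. It exists by $(C_\ell)$. For $j\le J$ we have $U_j,V_j>0$. Indeed, this follows from (8) if $j=1$, and from $(C_{j-1})$ and $R_{j-1}<0$ otherwise. By (7),

$$\alpha_j>0,\qquad\beta_j>0\qquad(j\le J).$$

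For $j\le J$, let $d_j$ be the direction that vanishes outside block $j$ and in that block equals

$$(1,\,-1,\,\alpha_j,\,\alpha_j\beta_j,\,0,\,-\delta_j).$$

It leaves the slack of every gate unchanged. It does not decrease the left-hand sides of $(C_i)$ for $i<j$, and it increases both left-hand sides of $(C_j)$ at the rate $\alpha_j\beta_j>0$.

We also need a direction $d_*$ that decreases no slack in (7) or in any $(C_i)$, and strictly increases the slacks of $(C_i)$ for all $i>J$.

- If $\delta_J\le0$, take $d_*=d_J$. Its rate in $(C_i)$, $i>J$, is $\alpha_J\beta_J-\delta_J>0$.
- If $\delta_J>0$, let $d_*$ agree with $x$ in blocks $1,\dots,J$, except that its $Y_J$-coordinate is $\delta_Jq_J$, and let it vanish elsewhere. Its rates in (7) and in $(C_i)$, $i<J$, are nonnegative because $x$ is feasible. Its rate in $(C_J)$ is $R_J\ge0$. Its rate in $(C_i)$, $i>J$, is $R_J+\delta_Jq_J>0$.

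Now put

$$d=d_*+\sum_{j\le J}\varepsilon^{J+1-j}d_j.$$

For small $\varepsilon>0$, this direction strictly increases the slacks of every $(C_i)$. For $i\le J$, the positive contribution $\varepsilon^{J+1-i}\alpha_i\beta_i$ dominates those with $j<i$, and all other contributions are nonnegative. For $i>J$, the contribution of $d_*$ dominates.

Move slightly from $x$ in direction $d$, and reset $h$ to zero. The gates still hold, all $(C_i)$ are strict, and $p_j,q_j,U_1,V_1$ are positive. Finally, decrease $U_j,X_j,Y_j$ by $\eta$ and $V_j$ by $(1+|\beta_j|)\eta$ for every $j$. For small $\eta>0$, this makes all gates strict and preserves the other constraints. □

**Theorem 4.** *Consider linear programs with fixed $b$ and $c$.*

(i) *There is an absolute constant $C_0\in\mathbb N$ such that, if $|\Pi|=k\ge1$, the optimal value is locally Hölder with exponent $2^{-C_0k}$ on every open set where it is finite and continuous.*

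(ii) *If $\iota(\Pi)\ge4\ell$, there is a program with pattern $\Pi$ whose value is finite and calm at every point near $\bar A$, but is not Hölder around $\bar A$ with any exponent greater than $2^{-\ell}$.*

*Hence the worst exponent for $k$ perturbed entries is $2^{-\Theta(k)}$.*

**Proof.** (ii) By Lemma 2, it suffices to treat the program above. Lemmas 1 and 5 show that $w$ is calm everywhere. For $0<t\le1/4$, put $t_j=t^{2^{j-1}}$ and choose

$$\alpha_j=\beta_j=t_j,\qquad\gamma_j=-t_j-t_j^2,\qquad\delta_j=t_j^2.$$

The gates give $V_j+X_j\le-t_j^2q_j$ and $Y_j\le t_j^2q_j$. Therefore $0\le R_\ell\le-t_\ell^2q_\ell$, which forces $h=0$. So $w=0$ at this parameter.

Now increase $\gamma_\ell$ by $t_\ell^2/2=t^{2^\ell}/2$. Take $p_j=q_j=1$ and equality in all gates. All variables lie in $[-1,1]$, and

$$V_j\ge U_j=t_j,\qquad R_j=-t_{j+1}\ \ (j<\ell),\qquad R_\ell=0.$$

Thus $h=t$ is feasible. A change of size $t^{2^\ell}/2$ has changed the value by at least $t$, and both parameters tend to $0$ with $t$.

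(i) This is the usual route to an effective Łojasiewicz inequality [19], once the number of variables has been reduced to $O(k)$. Let $(t_l,j_l)$ be the positions in $\Pi$, and $y_l$ their perturbations. Replace each product $y_lx_{j_l}$ in (1) by a new variable $u_l$, put $z_l=x_{j_l}$, add the inequality $c'x\le\alpha$, and project out $x$. This gives a fixed polyhedron $P\subset\mathbb R^{2k+1}$ such that, wherever $v$ is finite,

$$v(y)\le\alpha\iff\exists(z,u):\ (z,u,\alpha)\in P,\ \ u_l=y_lz_l\ \ (l\le k).$$

The dual program gives a description of the same kind for $v(y)\ge\alpha$.

Let $\omega$ be the modulus of continuity of $v$ on a compact cube in the given open set. The set $\{(\eta,\tau)\mid\eta\ge0,\ \tau\le\omega(\eta)\}$ is defined by $O(k)$ existential quantifiers and polynomials of degree at most two. By Theorem 1, it is described by finitely many nonzero polynomials of degree at most $E=2^{C_0k}$. Each boundary point $(\eta,\omega(\eta))$ is a zero of one of them.

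After division by a power of $\eta$, such a polynomial has the form $p_0(\tau)+\eta p_1(\eta,\tau)$ with $p_0\not\equiv0$. Near $\tau=0$, $|p_0(\tau)|$ is at least a positive multiple of $|\tau|^E$. Since $\omega(\eta)\to0$, it follows that $\omega(\eta)^E=O(\eta)$. □

## 5. The complexity of Lipschitz continuity under arbitrary patterns

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP. The class of complementary problems is denoted by $\forall\mathbb R$. By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi_a=1,\qquad\xi_a+\xi_b=\xi_c,\qquad\xi_a\xi_b=1\tag{9}$$

has a solution with all unknowns in $[1/2,2]$.

We first turn (9) into a question about matrices. Call a matrix $X$ *dependent* if $X'\lambda=0$ for some $\lambda\ge0$ with $\lambda\ne0$. The use of repeated squaring to create a tolerance in the next proof follows [18].

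**Lemma 6.** *From a system (9) one can construct, in polynomial time, a rational polytope $Q\subset\mathbb R^N\times[0,1/2]$ and a rational affine matrix function $H(\xi)$ with the following properties.*

(i) *One entry of $H$ is identically $1$, and $\|H(\xi)\|\le2$ for $(\xi,\delta)\in Q$.*

(ii) *If (9) is solvable, then $H(\xi)$ is dependent for some $(\xi,\delta)\in Q$ with $\delta>0$.*

(iii) *If (9) is unsolvable, then no $X$ with $\|X-H(\xi)\|\le\delta$ and $(\xi,\delta)\in Q$ is dependent.*

**Proof.** By (3), there is an integer $M$, linear in the number of unknowns, such that (9) is solvable whenever it can be satisfied in its box with residuals at most $2^{-2^M}$. Add unknowns $\zeta_0,\dots,\zeta_M\in[0,1/4]$ and equations $\zeta_{l+1}=\zeta_l^2$. Let $\xi\in\mathbb R^N$ collect all unknowns. Define $Q$ by their bounds and by

$$0\le48N\delta\le\zeta_l\qquad(0\le l\le M).$$

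Let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$. The matrix $H(\xi)$ has the columns $e_a-\xi_ae_0$, $1\le a\le N$, and one further column for each equation. For the three types in (9) and for an equation $\xi_b=\xi_a^2$, these columns are respectively

$$e_a-e_0,\qquad e_a+e_b-e_c,\qquad\xi_ae_b-e_0,\qquad e_b-\xi_ae_a.$$

Thus $H(\xi)'(1,\xi)$ consists of $N$ zeros followed by the residuals of the equations. This proves (i), and also (ii) on taking $\zeta_0=1/4$.

For (iii), suppose that $X'\lambda=0$ with $\lambda\ge0$ and $\sum_a\lambda_a=1$. Then $\|H(\xi)'\lambda\|\le\delta$. In particular $|\lambda_a-\xi_a\lambda_0|\le\delta$ for $a\ge1$. Summation gives $1\le3N\lambda_0+N\delta$, so $\lambda_0\ge1/(6N)$.

The absolute values of the entries of each column sum to at most $3$. Hence every residual has absolute value at most

$$4\delta/\lambda_0\le24N\delta\le\tfrac12\min_l\zeta_l.$$

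It follows that $\zeta_{l+1}\le\zeta_l^2+\zeta_{l+1}/2$, that is, $2\zeta_{l+1}\le(2\zeta_l)^2$. Therefore $2\zeta_M\le2^{-2^M}$, and (9) is solvable by the choice of $M$. □

**Theorem 5.** *Given a rational linear program with fixed $b,c$ and a pattern $\Pi$, each of the following problems is $\forall\mathbb R$-complete.*

(i) *Decide whether $v$ is finite and Lipschitz on some neighborhood of $\bar A$.*

(ii) *Decide whether $v$ is finite and continuous on some neighborhood of $\bar A$.*

*Moreover, deciding the Aubin property of the projection of a bounded inequality system onto one coordinate is $\forall\mathbb R$-hard, even when the projection is known to be Lipschitz-lsc\* at the reference point.*

**Proof.** *Construction.* Take $Q$ and $H$ from Lemma 6, and let $d$ be the number of columns of $H$. Let $H(\xi,\tau)$ be the linear function equal to $\tau H(\xi/\tau)$ for $\tau>0$. Maximize $h$ over the polytope

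$$0\le\tau\le1,\quad(\xi,\delta)\in\tau Q,\quad s\in[0,1]^{d+1},\quad h\ge0,\quad\|X-H(\xi,\tau)\|\le\delta-h,$$

subject to the gates

$$X_{aj}\le y_{aj}s_j\quad(1\le j\le d),\qquad-\sum_{j=1}^dX_{aj}\le y_{a0}s_0,\tag{10}$$

for $a=0,\dots,N$.

On the polytope, $h\le\delta\le\tau/2$ and $\|X\|\le3\tau$. By Lemma 6(i), $X=0$ forces $\tau\le\delta$, and hence $\tau=h=0$. If $y=0$ or $s=0$, then (10) forces $X=0$. In particular $w(0)=0$.

*Solvable systems.* Choose $(\xi,\delta)$ as in Lemma 6(ii), and let $\lambda\ge0$ be a nonzero vector with $H(\xi)'\lambda=0$. For $0<\tau\le1$, consider the parameter matrix

$$y=\tau\big(-H(\xi)\mathbf 1,\ H(\xi)\big).$$

Taking $s=\mathbf 1$ and $X=\tau H(\xi)$ shows that $w(y)\ge\tau\delta>0$. Now decrease every entry of $y$ by $\varepsilon>0$. Multiplying the gates of row $a$ by $\lambda_a$ and summing over all gates gives

$$0\le-\varepsilon\Big(\sum_a\lambda_a\Big)\Big(\sum_js_j\Big).$$

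So $s=0$, and the new value is zero. Thus $w$ is discontinuous at $y$. These discontinuities accumulate at $0$ as $\tau\downarrow0$.

*Unsolvable systems.* By Lemma 6(iii), Gordan's theorem of the alternative and compactness, there is $\gamma>0$ with the following property. For every point of the polytope with $\tau>0$, some $\theta\in\mathbb R^d$ satisfies

$$\|\theta\|\le1,\qquad X\theta\ge\gamma\tau\mathbf 1.$$

Put $\kappa=(2d+1)/\gamma$. We claim that, for all $y,\tilde y$ and $\eta=\|y-\tilde y\|$,

$$w(\tilde y)\ge w(y)-(4\kappa+2)\eta.\tag{11}$$

Take an optimal point at $y$. We may assume $h>(4\kappa+2)\eta$. Then $\tau>0$ and $\rho:=\kappa\eta/\tau<1$. Define

$$\tilde s_0=s_0,\qquad\tilde s_j=(1+\rho\theta_j)s_j,\qquad\tilde X_{aj}=(1+\rho\theta_j)X_{aj}-2\eta.$$

Since $0\le\tilde s_j\le2$, we have $\tilde X_{aj}\le y_{aj}\tilde s_j-2\eta\le\tilde y_{aj}\tilde s_j$. Also,

$$-\sum_j\tilde X_{aj}\le y_{a0}s_0-\rho\gamma\tau+2d\eta=y_{a0}s_0-\eta\le\tilde y_{a0}\tilde s_0.$$

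Furthermore, $\|\tilde X-X\|\le(3\kappa+2)\eta$. Put $\tilde h=h-(3\kappa+2)\eta$, keep $\tau,\xi,\delta$, and divide all variables by $1+\rho$. The resulting point is feasible at $\tilde y$. Its value is

$$\frac{\tilde h}{1+\rho}\ge\tilde h-\rho\tau=h-(4\kappa+2)\eta.$$

This proves (11), so $w$ is globally Lipschitz.

The two cases show that (i) and (ii) are $\forall\mathbb R$-hard. Since $w(0)=0$, Lemma 1 gives the assertion about projections.

*Membership.* Take $E=1$ for (i) and $E=2^{C_0|\Pi|}$ for (ii). By Theorem 4(i) and linear programming duality, the property in question holds if and only if, for some $\kappa\ge1$, both of the following statements hold for all $A,\tilde A\in\bar A+\mathbb R^\Pi$ within distance $1/\kappa$ of $\bar A$.

- Neither the primal nor the dual system at $A$ has a Farkas certificate of infeasibility.
- If $x$ is primal feasible at $A$, $\lambda$ is dual feasible at $\tilde A$, and $0\le\tau\le\min\{1,-b'\lambda-c'x\}$, then $\tau^E\le\kappa\|A-\tilde A\|$.

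Expressing $\tau^E$ by repeated squaring, we obtain a universal formula $\Phi(\kappa)$ of polynomial size and degree at most two. Its truth is preserved when $\kappa$ increases. By (3), it holds for some $\kappa$ if and only if it holds for $\kappa=2^{2^M}$, where $M$ is a suitable polynomial in the input size. This number is defined by $M$ further squarings, so both problems belong to $\forall\mathbb R$. □

## 6. Conclusions

The table summarizes the results for the optimal value of a linear program on an open set where that value is finite and continuous.

| Pattern | Regularity of the optimal value | Reference |
|---|---|---|
| Nested, that is, $\iota(\Pi)\le1$ | Always locally Lipschitz | Theorem 2 |
| $\iota(\Pi)\ge2$ | May admit no Hölder exponent above $1/2$ | Example 1, Lemma 2 |
| $\iota(\Pi)\ge4\ell$ | May admit no Hölder exponent above $2^{-\ell}$ | Theorem 4(ii) |
| $k$ entries, $b$ and $c$ fixed | Always locally Hölder with exponent $2^{-C_0k}$ | Theorem 4(i) |

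Theorem 5 also limits the form of point-based criteria, in the spirit of [5], for Lipschitz continuity of the optimal value under arbitrary patterns. An exact polynomial-time test would imply $\mathrm P=\mathrm{NP}$. Even a criterion that applies a polynomial-time test to every subset of the constraints would imply $\exists\mathbb R=\mathrm{NP}$.

**Remark 2.** We have not determined whether the exponent in Theorem 4(i) can be bounded in terms of $\iota(\Pi)$ alone. The complexity of the two problems in Theorem 5 for nested patterns, where they coincide, is also left open, as is the analogue of Theorem 3 for the optimal set mapping.
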